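# Column updating and other rank-one secant methods without restarts in Hilbert space: the critical decay of the initial error

Claude

*Autonomous unpublished manuscript*

**Abstract** — *In 1992, Gomes-Ruggiero and Martínez proved local superlinear convergence of the Column-Updating method in Hilbert space with periodic Jacobian restarts, and asked whether the restarts can be removed. We study this question for all full-step rank-one secant methods, direct or inverse, whose normalized update denominators are at least $1/M$ in geometric mean. Let the solution be regular, the derivative Lipschitz at the solution, and the singular values of the initial operator error $O(j^{-\alpha})$. If $\alpha>2\log_2M$, these methods converge locally and R-superlinearly, with a radius and a rate independent of the dimension. If $\alpha<2\log_2M$, some inverse method of the class fails to converge locally, even with an arbitrarily small error. For linear equations, the threshold for stable convergence is $\log_2M$. The positive result applies to column updating without restarts when its denominators are controlled, and a simple safeguard provides this control.*

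**Key Words:** Quasi-Newton methods; column updating; Hilbert space; singular values.

## 1. INTRODUCTION

The Column-Updating method (CUM) of Martínez [10] solves $F(x)=0$ by changing one column of the Jacobian approximation per iteration. Gomes-Ruggiero and Martínez [4] extended it to Hilbert spaces. Their update is undamped when the largest coordinate of the step is at least $1/M$ times its norm. Their bound on the operator error grows by a constant factor at each iteration, so their theorem needs periodic Jacobian restarts. Their experiments did not need restarts, and they conjectured that the theory should not need them either.

For Broyden's method [1], the bounded deterioration principle [2] keeps the operator error small. Local superlinear convergence in Hilbert space then holds for small Hilbert–Schmidt errors [16] and small compact errors [6, 7]. Explicit finite-dimensional rates are given in [8]. For CUM and its inverse version [13], the results of [9, 11] are finite-dimensional. They concern restarted methods, sequences assumed to converge, or two unknowns. See also the survey [12].

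We develop a convergence theory that allows the operator error to grow exponentially. It covers the direct and the inverse rank-one secant methods whose normalized denominators are at least $1/M$ in geometric mean, in the sense of (2.6) below. Suppose that the singular values of the initial error are $O(j^{-\alpha})$. Under the assumptions on $F$ used in [4], we obtain the following results.

*a*) If $\alpha>2\log_2M$, convergence is local and R-superlinear:
$$\|x^k-x^*\|\le Ck^{-\gamma k}\|x^0-x^*\|\qquad(0<\gamma<\alpha-\log_2M).$$
The initial operator error need not be small.

*b*) For linear equations, $\alpha>\log_2M$ suffices, from any starting point.

*c*) Neither threshold can be lowered for this class of methods, and the bound on $\gamma$ cannot be raised.

In particular, the Hilbert–Schmidt hypothesis guarantees local convergence of the class when $M<2^{1/4}$, and does not when $M>2^{1/4}$. We do not prove the conjecture of [4] for CUM with uncontrolled denominators.

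The starting point is Gay's theorem [3] that rank-one secant methods solve $n$ linear equations in $2n$ steps, as explained by O'Leary [15]. We make this mechanism quantitative by estimating volumes. Volume estimates were used for GMRES by Moret [14] and for pivot growth by Wilkinson [18]. To handle nonlinearity, we show that a perturbed secant recurrence is an exact one in a larger space. The model for that step is Greenbaum's analysis of the Lanczos method [5], although the construction is different.

Section 2 defines the methods. Section 3 proves *a*) and *b*). Section 4 applies them to column updating. Section 5 proves *c*), and Section 6 contains conclusions.

## 2. STATEMENT OF THE ALGORITHM

Let $X,Y$ be real Hilbert spaces, $\Omega\subset X$ open and convex, and $F:\Omega\to Y$ continuously differentiable. Write $J=F'$ and $(u\otimes v)x=\langle v,x\rangle u$.

**ALGORITHM 2.1:** *Choose $x^0\in\Omega$ and an invertible $H_0\in\mathscr L(Y,X)$. For $k=0,1,\dots$, compute*
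$$s_k=-H_kF(x^k),\qquad x^{k+1}=x^k+s_k.\tag{2.1}$$
*Stop if $x^{k+1}\notin\Omega$ or $F(x^{k+1})=0$. Otherwise put $y_k=F(x^{k+1})-F(x^k)$ and*
$$H_{k+1}=H_k+(s_k-H_ky_k)\otimes w_k,\qquad w_k=a_k+H_k^*b_k,\tag{2.2}$$
*where $a_k\in Y$ and $b_k\in X$ are chosen so that*
$$\langle w_k,y_k\rangle=1,\qquad \beta_k:=-\langle w_k,F(x^k)\rangle\ne0.\tag{2.3}$$

A run is *direct* if all $a_k$ vanish, *inverse* if all $b_k$ vanish, and *mixed* otherwise.

**PROPOSITION 2.1:** *Every $H_k$ is invertible, $H_{k+1}y_k=s_k$, and*
$$H_{k+1}=H_k\big(I-F(x^{k+1})\otimes w_k\big),\qquad s_{k+1}=\beta_k(s_k-H_ky_k).\tag{2.4}$$

*Proof:* Use $s_k-H_ky_k=-H_kF(x^{k+1})$ and $1-\langle w_k,F(x^{k+1})\rangle=\beta_k$. The latter number is the determinant of the factor in parentheses. □

We measure an update by
$$\mu_k=\|a_k\|\,\|y_k\|+\|b_k\|\,\|s_k\|.\tag{2.5}$$
Our only condition on the updates is that, for constants $c,M\ge1$,
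$$\mu_0\mu_1\cdots\mu_{k-1}\le cM^k\quad\text{whenever $H_k$ is computed.}\tag{2.6}$$

For an inverse update, $1/\mu_k$ is the cosine of the angle between $w_k$ and $y_k$. Thus (2.6) holds for every inverse rule with angle at most $\arccos(1/M)$. Broyden's second method has $M=1$.

With $B_k=H_k^{-1}$, the Sherman–Morrison formula shows that
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)\otimes v_k}{\langle v_k,s_k\rangle}$$
is a direct update, with
$$b_k=\frac{v_k}{\langle v_k,H_ky_k\rangle},\qquad \mu_k=\frac{\|v_k\|\,\|s_k\|}{|\langle v_k,H_ky_k\rangle|}.\tag{2.7}$$
Undamped CUM takes $v_k=e_{j_k}$, where $\{e_j\}$ is an orthonormal basis and $j_k$ maximizes $|\langle e_j,s_k\rangle|$.

## 3. LOCAL CONVERGENCE RESULTS

The singular values of an operator are $\sigma_j(E)=\inf\{\|E-K\|:\operatorname{rank}K<j\}$. When the domain is finite-dimensional, put
$$\Pi(E)=\prod_j\max\{1,\sigma_j(E)\}.$$
The operator $E$ multiplies volumes of every dimension by at most $\Pi(E)$.

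**Assumptions on $F$ and $H_0$**

Let $F(x^*)=0$ and $A=J(x^*)$. We assume:

*a*) $\Omega$ contains the open ball of radius $1/c$ about $x^*$, and $\|J(x)-A\|\le c\|x-x^*\|$ on $\Omega$.

*b*) $A$ is invertible, and $\|A\|,\|A^{-1}\|,\|H_0^{-1}\|\le c$.

*c*) $\sigma_j(I-H_0A)\le cj^{-\alpha}$ for all $j\ge1$.

**THEOREM 3.1:** *Let $\lambda=\log_2M$, $\alpha>2\lambda$ and $0<\gamma<\alpha-\lambda$. There are $\varepsilon,C>0$, depending only on $\alpha,\gamma,M,c$, with the following property. Every direct or inverse run satisfying (2.6) and $\|x^0-x^*\|\le\varepsilon$ stays in $\Omega$, and*
$$\|x^k-x^*\|\le Ck^{-\gamma k}\|x^0-x^*\|\qquad(k\ge1).\tag{3.1}$$
*If $F$ is affine and $\Omega=X$, then $\alpha>\lambda$ suffices and $x^0$ is arbitrary. For mixed runs the same conclusions hold with $\lambda=\log_2(\kappa M)$, where $\kappa\ge\|A\|\|A^{-1}\|$, and the constants also depend on $\kappa$.*

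We first normalize the problem. For direct or mixed runs, replace $(F,H_k,a_k)$ by $(A^{-1}F,H_kA,A^*a_k)$. This preserves $\mu_k$ in the direct case and multiplies it by at most $\kappa$ in the mixed case. For inverse runs, use $Ax$ as the variable, which preserves $\mu_k$. After enlarging $c$, and renaming $\kappa M$ as $M$ in the mixed case, we may assume
$$X=Y,\qquad A=I,\qquad x^*=0.$$

Define
$$E_k=I-H_k,\qquad D_k=\beta_0\cdots\beta_{k-1},\qquad \rho_k=s_k/D_k,\qquad \xi_k=y_k-s_k.$$
Proposition 2.1 gives
$$E_{k+1}=E_k-D_k\,\rho_{k+1}\otimes w_k,\qquad E_{k+1}y_k=\xi_k,\qquad E_{k+1}s_k=H_{k+1}\xi_k.\tag{3.2}$$
Integrating $J$ along the step gives
$$\eta_k:=\|\xi_k\|/\|s_k\|\le c\max\{\|x^k\|,\|x^{k+1}\|\}.\tag{3.3}$$

The proof needs five lemmas. The first replaces bounded deterioration. It shows that all the singular values of the error share a single factor $\mu_k$ per update.

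**LEMMA 3.1:** *Let $t\ge1$, let $V$ be a finite-dimensional subspace, and put*
$$\Theta_k=\prod_j\big(1+t^2\sigma_j(E_k|_V)^2\big)^{1/2}.$$
*If $y_k\in V$ and $\eta_k\le1/2$, then*
$$\Theta_{k+1}\le\mu_k(1+1/t)(1+2t\eta_k)\Theta_k.$$

*Proof:* The number $\Theta_k$ is the volume factor of the map $G_kx=(x,tE_kx)$ from $V$ to $X\times X$. The maps $G_k$ and $G_{k+1}$ agree on the hyperplane $V_0=V\cap w_k^\perp$, which does not contain $y_k$. Hence
$$\frac{\Theta_{k+1}}{\Theta_k}=\frac{\operatorname{dist}(G_{k+1}y_k,G_kV_0)}{\operatorname{dist}(G_ky_k,G_kV_0)}.$$
By (3.2), the numerator is at most
$$\|y_k\|+t\eta_k\|s_k\|\le(1+2t\eta_k)\min\{\|y_k\|,\|s_k\|\}.$$
The functional $\phi(x,u)=\langle a_k,x\rangle+\langle b_k,x-u/t\rangle$ satisfies $\phi(G_kx)=\langle w_k,x\rangle$. So the denominator is at least $1/\|\phi\|$. Finally, $\|\phi\|\le(1+1/t)(\|a_k\|+\|b_k\|)$. □

The next two lemmas are independent of the algorithm. A *chain* of length $N\ge1$ consists of vectors $\rho_k,w_k$ and operators $E_k$ in a Euclidean space such that
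$$E_{k+1}=E_k-\rho_{k+1}\otimes w_k,\qquad\langle w_k,\rho_k\rangle=1\qquad(0\le k<N).$$
Its *defects* are $d_k=E_{k+1}\rho_k=E_k\rho_k-\rho_{k+1}$. The chain is *exact* if they vanish.

**LEMMA 3.2:** *Suppose that an exact chain satisfies $\Pi(E_k)\le\Theta$ and $\|\rho_k\|\ge1$ for all $k$, and $\|\rho_0\|\le\Theta$. Then*
$$\Big(\prod_{k=0}^N\|\rho_k\|\Big)^{1/(N+1)}\le\Theta^4,\qquad \|\rho_N\|\le\Theta^{\,8+\log_2(N+1)}.\tag{3.4}$$

*Proof:* Put $\ell=\log\Theta$, $h_k=\log\|\rho_k\|$ and $W[i,j]=\log\|\rho_i\wedge\dots\wedge\rho_j\|$, allowing the value $-\infty$.

For $i\le k<N$, the vector $E_i\rho_k-\rho_{k+1}$ lies in the span of $\rho_{i+1},\dots,\rho_k$. Therefore
$$\rho_{i+1}\wedge\dots\wedge\rho_{j+1}=E_i\rho_i\wedge\dots\wedge E_i\rho_j\qquad(i\le j<N),$$
and
$$W[i+1,j+1]\le W[i,j]+\ell.\tag{3.5}$$
If $i\ge1$, then $E_i\rho_{i-1}=0$. We may thus project $\rho_i,\dots,\rho_j$ onto $\rho_{i-1}^\perp$ before applying $E_i$. This gives
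$$h_{i-1}+W[i+1,j+1]\le W[i-1,j]+\ell.$$
Applying this inequality $m$ times, starting from $W[k,k+m]$, we obtain
$$\sum_{j=0}^mh_{k+2j}\le W[k,k+m]+m\ell\qquad(k+2m\le N).\tag{3.6}$$

By (3.5), $W[0,m]\le h_0+W[1,m]\le h_0+\ell+W[0,m-1]$. Hence $W[0,m]\le(2m+1)\ell$. For $m=\lfloor N/2\rfloor$, (3.6) then bounds the sum of the even-indexed $h_k$ by $(3m+1)\ell$. Since $h_{k+1}\le h_k+\ell$ and $h_k\ge0$,
$$\sum_{k=0}^Nh_k\le(7m+3)\ell\le4(N+1)\ell.$$
This is the first assertion.

Let $\bar h(m)$ be the mean of the last $m$ numbers $h_k$. For $2m\le N+1$, put $k=N-2m+1$. Add (3.6) at $k$ and at $k+1$, with $m-1$ in place of $m$. Using (3.5) and Hadamard's inequality,
$$\sum_{j=k}^Nh_j\le2W[k,k+m-1]+2m\ell\le2\sum_{j=k}^{k+m-1}h_j+2m\ell.$$
This says that $\bar h(m)\le\bar h(2m)+\ell$. With $p=\lfloor\log_2(N+1)\rfloor$, the first assertion gives $\bar h(2^p)\le8\ell$. Thus $h_N=\bar h(1)\le(8+p)\ell$. □

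The volumes in this proof can be much smaller than the nonlinear errors, so the inequalities cannot be perturbed directly. We enlarge the space instead.

**LEMMA 3.3:** *Let a chain satisfy $\|\rho_k\|\ge\|\rho_0\|=1$ and $\Pi(4E_k)\le\Theta$, where $\Theta\ge2$. Put $\chi_k(z)=\det(I-zE_k)$. Suppose that $r\ge2$ and that the quantities*
$$N,\quad r^N,\quad\|w_k\|,\quad|\chi_k(z)|^{\pm1},\quad\|(I-zE_k)^{\pm1}\|$$
*are at most $\Gamma$ for all $k$ and all complex $z$ with $|z|=r$. If all defects satisfy $\|d_k\|\le\Gamma^{-11}$, then (3.4) holds.*

*Proof:* Identify the space with $\mathbb R^n$. Define matrix and vector polynomials backwards, starting from $\mathcal A_N=I-zE_N$ and $\tilde\rho_N=\rho_N$:
$$\tilde\rho_k=\mathcal A_{k+1}\rho_k,\qquad\mathcal A_k=\mathcal A_{k+1}-z\tilde\rho_{k+1}w_k^T.\tag{3.7}$$
Then $\mathcal A_k(0)=I$ and $\tilde\rho_k(0)=\rho_k$.

Take the space of real vector polynomials $x=\sum x_jz^j$ of sufficiently large bounded degree, with norm
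$$\|x\|^2=\sum r^{2j}\|x_j\|^2.$$
This is the mean of $\|x(z)\|^2$ over $|z|=r$. On this space define
$$\tilde E_kx=\frac{x-\mathcal A_kx(0)}z,$$
and regard $w_k$ as a constant polynomial. By (3.7),
$$\tilde E_{k+1}=\tilde E_k-\tilde\rho_{k+1}\otimes w_k,\qquad\langle w_k,\tilde\rho_k\rangle=1,\qquad\tilde E_{k+1}\tilde\rho_k=0.$$
We have an exact chain, and $\|\tilde\rho_k\|\ge\|\rho_k\|$.

We claim that $\Delta_k=\mathcal A_k-(I-zE_k)$ has norm at most $1/2$ on the circle. Fix $z$ there and put
$$R_k=(I-zE_k)^{-1},\qquad G_k=\mathcal A_kR_k,\qquad g_k=\tilde\rho_k-G_k\rho_k.$$
Then $G_N=I$ and $g_N=0$. Since $I-zE_{k+1}=I-zE_k+z\rho_{k+1}w_k^T$, (3.7) gives
$$G_k=G_{k+1}-zg_{k+1}w_k^TR_k.\tag{3.8}$$
Also $\rho_k-zd_k=(I-zE_k)\rho_k+z\rho_{k+1}$. The determinant formula for a rank-one correction therefore gives
$$w_k^TR_k(\rho_k-zd_k)=1+zw_k^TR_k\rho_{k+1}=\chi_{k+1}/\chi_k.$$
Apply (3.8) to $\rho_k-zd_k$, and use $\tilde\rho_k=G_{k+1}(\rho_k-zd_k)$. The result is
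$$\chi_kg_k=z\chi_{k+1}g_{k+1}-z\chi_kG_kd_k.$$
The determinants telescope, so that
$$g_k=-\sum_{j=k}^{N-1}z^{j-k+1}\frac{\chi_j}{\chi_k}G_jd_j.$$

Let $g=\max_j\|G_j\|$. The last formula gives $\|g_k\|\le\Gamma^{-7}g$, and then (3.8) gives $\|G_k-I\|\le\Gamma^{-3}g$. As $\Gamma\ge2$, it follows that $g\le2$ and $\|\Delta_k\|\le2\Gamma^{-2}\le1/2$. This proves the claim.

Finally,
$$\tilde E_kx=E_kx(0)+\frac{x-x(0)}z-\frac{\Delta_kx(0)}z.$$
The last two operators have norms at most $1/2$ and $1/4$. Hence
$$\sigma_j(\tilde E_k)\le\sigma_j(E_k)+3/4\le\max\{1,4\sigma_j(E_k)\},$$
and $\Pi(\tilde E_k)\le\Theta$. Moreover, $\tilde\rho_0=\rho_0-zd_0+\Delta_1\rho_0$ has norm at most $2$. Lemma 3.2 applies to the new chain and gives (3.4). □

We return to the algorithm. In the nonlinear case we may increase $\gamma$, so that $\lambda<\gamma<\alpha-\lambda$. This is where $\alpha>2\lambda$ is used. Fix numbers with
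$$\gamma+\lambda<\alpha_1<\alpha_2<\alpha_3<\alpha,\qquad0<\vartheta<1,\qquad\vartheta\gamma>\lambda.$$
In the affine case all $\eta_k$ vanish, and the last requirement is dropped.

We say that $(P_T)$ holds if $H_T$ has been computed and
$$\|x^k\|\le k^{-\gamma k}/(2c)\qquad(0\le k\le T),$$
with $0^0=1$. In that case put
$$V=\operatorname{span}\{F(x^k),s_k:0\le k\le T\},$$
and let $P$ be the orthogonal projection onto $V$. Thus $\dim V\le2T+2$. In the rest of this section, $O$ and $o$ refer to $T\to\infty$ and are uniform over all problems and runs with the given parameters.

**LEMMA 3.4:** *If $(P_T)$ holds, then*
$$\Pi(T^{\alpha_3}E_k|_V)\le M^Te^{o(T)},\qquad\|H_k|_V\|\le e^{O(T)}\qquad(k\le T),\tag{3.9}$$
$$\|Pw_k\|\,\|s_k\|\le e^{O(T)}\qquad(k<T),\tag{3.10}$$
$$\|x^{T+1}\|\le e^{O(T)}\|\rho_T\|.\tag{3.11}$$

*Proof:* Use Lemma 3.1 with $t=T^{\alpha_3}$. We have
$$\log\Theta_0\le\sum_{j\le2T+2}\log(1+ctj^{-\alpha})=o(T).$$
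Indeed, for $\alpha_3/\alpha<\omega<1$, the first $T^\omega$ terms are $O(\log T)$ and the others are $o(1)$. By (3.3), $\eta_k\le k^{-\gamma k}/2$, so also $\sum_{k<T}\log(1+2t\eta_k)=o(T)$. Consequently,
$$1\le\Theta_k\le e^{o(T)}\mu_0\cdots\mu_{k-1}\le M^Te^{o(T)}\qquad(k\le T).$$
This proves (3.9). Taking ratios of consecutive products gives $\mu_k\le e^{O(T)}$ for $k<T$. Since $\|Pw_k\|\le\|a_k\|+\|b_k\|\|H_k|_V\|$, (3.10) follows.

By (2.4), $U=H_0^{-1}H_T|_V$ maps $V$ into itself and has determinant $D_T$. Also $\Pi(U)\le(2c)^{2T+2}\Theta_T$. From $UF(x^T)=-H_0^{-1}s_T$ and $\|U^{-1}\|\le\Pi(U)/|D_T|$ we get
$$\|F(x^T)\|\le e^{O(T)}\|\rho_T\|.$$
Assumption *a*) gives $\|x^T\|\le2\|F(x^T)\|$. Now (2.1) and (3.9) give (3.11). □

**LEMMA 3.5:** *Let $T$ be sufficiently large, let $(P_T)$ hold, and let $\vartheta T\le l\le T$. Suppose that*
$$p_k:=T^{\alpha_2(k-l)}\|\rho_k\|/\|\rho_l\|\ge1\qquad(l\le k\le T).$$
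*Then $p_T\le T^{(\lambda+o(1))T}$, and the geometric mean of $p_l,\dots,p_T$ is at most $e^{O(T)}$.*

*Proof:* We may assume $l<T$. Put $\eta=\max_{l\le k<T}\eta_k$. Then $\eta\le T^{-(\vartheta\gamma-o(1))T}$, and $\eta=0$ in the affine case. By (3.10),
$$|\langle w_k,s_k\rangle-1|=|\langle w_k,\xi_k\rangle|\le e^{O(T)}\eta=o(1).$$
Define a chain in $V$, indexed by $l,\dots,T$, by
$$\rho'_k=\frac{T^{\alpha_2(k-l)}\rho_k}{\|\rho_l\|},\qquad w'_k=\frac{Pw_k}{\langle w_k,\rho'_k\rangle},\qquad E'_l=T^{\alpha_2}PE_l|_V,$$
and $E'_{k+1}=E'_k-\rho'_{k+1}\otimes w'_k$. By (3.2),
$$E'_{k+1}-E'_k=\frac{T^{\alpha_2}P(E_{k+1}-E_k)|_V}{\langle w_k,s_k\rangle}.$$
Hence $\|E'_k-T^{\alpha_2}PE_k|_V\|\le e^{O(T)}\eta$. Put $R=T^{\alpha_3-\alpha_2}$. From (3.2), (3.9) and (3.10),
$$\|d'_k\|\le e^{O(T)}\eta\,p_k,\qquad\|w'_k\|\le e^{O(T)},\qquad\Pi(RE'_k)\le\Theta,\tag{3.12}$$
where $2\le\Theta=M^Te^{o(T)}$.

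Next we choose the circle. With $n=2T+2$, the operators $E'_k$ have at most $n^2$ eigenvalues altogether. Choose $r\in[2,4]$ at distance at least $1/(2n^2)$ from $1/|\zeta|$ for every nonzero eigenvalue $\zeta$. On $|z|=r$ we have $|1-z\zeta|\ge1/2$ if $|\zeta|<1/8$, and $|1-z\zeta|\ge1/(16n^2)$ otherwise.

Weyl's inequality [17] bounds the product of the $m$ largest eigenvalue moduli by $\sigma_1\cdots\sigma_m$. So if $E'_k$ has $m$ eigenvalues with $|\zeta|\ge1/8$, then $(R/8)^m\le\Theta$, and $m=O(T/\log T)$. Therefore $|\det(I-zE'_k)|\ge e^{-O(T)}$ on the circle.

The norm, the determinant and the adjugate of $I-zE'_k$ are all bounded by $2^n\Theta$. Thus the quantities listed in Lemma 3.3 are bounded by some $\Gamma=e^{O(T)}$.

Put
$$B=\Theta^{8+\log_2(T+1)}=T^{(\lambda+o(1))T}.$$
We prove $p_k\le B$ by induction, starting from $p_l=1$. If $p_j\le B$ for $l\le j<k$, then (3.12) bounds the corresponding defects by $e^{O(T)}\eta B$. This is less than $\Gamma^{-11}$ for large $T$, because $\vartheta\gamma>\lambda$ or $\eta=0$. Lemma 3.3, applied on $l,\dots,k$, gives $p_k\le B$. For $k=T$ it also bounds the geometric mean by $\Theta^4$. □

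*Proof of Theorem 3.1:* Put $\nu_k=k^{\alpha_1k}\|\rho_k\|$. Since $k^k/l^l\le(eT)^{k-l}$ for $l\le k\le T$, the numbers of Lemma 3.5 satisfy
$$p_k\ge\frac{\nu_k}{\nu_l}\big(e^{-\alpha_1}T^{\alpha_2-\alpha_1}\big)^{k-l}.\tag{3.13}$$
Fix a sufficiently large $T_0$. Suppose that $(P_T)$ holds with $T\ge T_0$, and let $l$ minimize $\nu_l$ over $T_0\le l\le T$.

We claim that $l\ge\vartheta T$. Otherwise, use (3.13) and Lemma 3.5 with $T'=\lfloor l/\vartheta\rfloor\le T$ in place of $T$. By (3.13), all $p_k\ge1$, and their geometric mean is at least
$$\big(e^{-\alpha_1}T'^{\,\alpha_2-\alpha_1}\big)^{(T'-l)/2}.$$
For large $T_0$ this contradicts the upper bound $e^{O(T')}$.

Lemma 3.5 therefore applies on $l,\dots,T$. Together with (3.13), it gives
$$\nu_T\le p_T\nu_l\le T^{(\lambda+o(1))T}\nu_{T_0}.$$
By (3.11) and $\alpha_1-\lambda>\gamma$,
$$\|x^{T+1}\|\le(T+1)^{-\gamma(T+1)}\nu_{T_0}.\tag{3.14}$$

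If $(P_T)$ holds with $T\le T_0$, Lemma 3.1 with $t=1$ bounds $\|H_k|_V\|$ by a constant. Thus $\|x^{k+1}\|/\|x^k\|$ is bounded for $k\le T$. So is
$$\|\rho_{k+1}\|/\|\rho_k\|=\|s_k-H_ky_k\|/\|s_k\|\qquad(k<T).$$
It follows that the initial iterates and $\nu_{T_0}$ are bounded by a constant times $\|x^0\|$.

Combining this with (3.14), we find one constant $C\ge1$ such that, for every $T$, $(P_T)$ implies (3.1) for $k=T+1$. Take $\varepsilon=1/(2cC)$. Then $(P_0)$ holds. Moreover, $(P_T)$ implies $x^{T+1}\in\Omega$ and, if the run continues, $(P_{T+1})$. This proves (3.1). In the affine case, scaling removes the restriction on $x^0$. □

## 4. IMPLEMENTATION OF COLUMN UPDATING WITHOUT RESTARTS

By (2.7), undamped CUM has
$$\mu_k=\frac{\|s_k\|}{|\langle e_{j_k},H_ky_k\rangle|}=\frac{\|s_k\|}{|\langle e_{j_k},s_k\rangle|}\cdot\frac1{|\det(B_k^{-1}B_{k+1})|}.\tag{4.1}$$
The first denominator is already computed in the implementation of [4]. Theorem 3.1 applies to every unrestarted run of CUM in which the numbers (4.1) satisfy (2.6). In particular, it applies to Algorithm 2.1 of [4] without restarts, with the same $M$, if no update is damped and $|\det(B_0^{-1}B_k)|\ge1/c$.

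Condition (2.6) can also be enforced. The following version uses the known device of switching between direct and inverse updates (see [12]).

**ALGORITHM 4.1:** *Fix $M>1$, $c_0\ge1$ and an invertible $B_0$. Replace $F$ by $B_0^{-1}F$, and run Algorithm 2.1 with $H_0=I$ and the following updates.*

*Step 1: Compute the first quotient in (4.1), reading it as $+\infty$ if the denominator is zero. If this value gives $\mu_0\cdots\mu_k\le c_0M^{k+1}$, use the column update.*

*Step 2: Otherwise take $b_k=0$ and $a_k=y_k/\|y_k\|^2$. In the exceptional case $\langle y_k,F(x^k)\rangle=0$, add*
$$\sqrt{M^2-1}\,\frac{F(x^k)}{\|y_k\|\,\|F(x^k)\|}$$
*to $a_k$. Define $\mu_k$ by (2.5).*

Every update satisfies the secant equation, and none is skipped or discarded. The product form of [4] is retained: Step 1 adds an elementary factor on the left of $H_k$, and Step 2 adds one on the right.

**THEOREM 4.1:** *Let $F$ satisfy assumption a), with $J(x^*)$ invertible. Suppose that, for $x$ near $x^*$,*
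$$\sigma_j(J(x)-J(x^*))\le cj^{-\alpha},\qquad\alpha>2\log_2M.$$
*Let $0<\gamma<\alpha-\log_2M$. For all $x^0$ sufficiently close to $x^*$, Algorithm 4.1 with $B_0=J(x^0)$ is well defined and satisfies (3.1).*

*Proof:* Both steps satisfy (2.3). Step 2 has $\mu_k\le M$, so (2.6) holds by induction, with constant $c_0$.

Choose $\kappa>1$ with $\alpha>2\log_2(\kappa M)$ and $\gamma<\alpha-\log_2(\kappa M)$. For $x^0$ near $x^*$, the condition number of $B_0^{-1}J(x^*)$ is at most $\kappa$, and the assumptions of Section 3 hold uniformly. Apply Theorem 3.1 for mixed runs. The iterates stay in a ball on which $F$ is injective, so $y_k\ne0$ and Step 2 is always available. □

The hypothesis on singular values holds for $F(x)=A_0x+KG(x)$, where $A_0,K$ are bounded linear operators, $G'$ is locally Lipschitz, and $\sigma_j(K)=O(j^{-\alpha})$. If these singular values decay faster than every power, any $M>1$ may be used. The radius and the rate are the same for all discretizations that satisfy the assumptions with common constants.

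## 5. EXAMPLES SHOWING THAT THE EXPONENTS ARE SHARP

**THEOREM 5.1:** *Let $X=Y=\ell^2$, $M>1$, $\lambda=\log_2M$ and $\alpha,\delta>0$. In each case below there are an invertible $H_0$ with $\sigma_j(I-H_0)\le\delta j^{-\alpha}$, and a sequence of inverse runs from $H_0$, with starting points tending to $0$ and $\mu_0\cdots\mu_{k-1}\le M^k$, having the stated property.*

i) *If $\alpha<2\lambda$, then for a suitable $F:X\to X$ with Lipschitz derivative, $F(0)=0$ and $J(0)=I$, every one of the runs ends at a zero of $F$ of norm greater than $1$.*

ii) *If $F(x)=x$ and $\gamma>\alpha-\lambda$, no constant $C$ makes (3.1) true for all the runs. In particular, if $\alpha<\lambda$, the ratios $\|x^k\|/\|x^0\|$ can be unbounded over the runs.*

iii) *If $M>\sqrt2$ and $\alpha<\frac12\log_2(M^2-1)$, the conclusion of* i) *holds with $\mu_k\le M$ for every $k$.*

*Proof:* Each run first builds an exponentially large entry in $E=I-H$. It then passes through that entry logarithmically many times, by repeatedly halving a cycle, as in the pointer-jumping technique of parallel computing. A quadratically small nonlinear term lets it repeat this process.

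*Parameters.* Choose an integer $q\ge2$ and numbers $m>1$, $\alpha_1>\alpha$ such that
$$M_1:=(1+m^2)^{1/(2q)}<M.$$
Put $\lambda_1=q^{-1}\log_2m$. For large $q$, we can make $\lambda_1$ as close to $\lambda$ as we wish. In case ii), arrange that $\alpha_1-\lambda_1<\gamma$, and set $S=1$. In case i), arrange that $\alpha_1<2\lambda_1$, and choose $S$ with
$$\lambda_1+2^{S-1}(\alpha_1-2\lambda_1)<0.\tag{5.1}$$
In case iii), do the same with $q=2$ and $m=\sqrt{M^2-1}$.

Let $T$ be a large multiple of $q$. Choose
$$n=3\cdot2^p\in[T/\log T,\,2T/\log T],\qquad\epsilon\in[T^{-\alpha_1}/2,\,T^{-\alpha_1}].$$
One run takes place in the space with orthonormal basis
$$f_0,\dots,f_T,\qquad e^{(i)}_1,\dots,e^{(i)}_{n-1}\quad(1\le i\le S).$$
Its dimension is at most $2T$. The operator $E_0$ maps each vector of these lists to $\epsilon$ times its successor in the same list. At the ends, $E_0f_T=\epsilon e_1^{(1)}$ and $E_0e^{(i)}_{n-1}=0$. We start at $x^0=T^{-1}H_0^{-1}f_0$, so $\|x^0\|\le2/T$.

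*Two moves.* We shall have $F(x)=x$ at all iterates except those specified below. For such linear steps,
$$E_{k+1}=E_k-E_ks_k\otimes w_k,\qquad s_{k+1}=\beta_kE_ks_k.$$
Say that a step *visits* $v$ if it is parallel to $v$. We use two updates.

- *Erasing* takes $w_k$ parallel to $v$. It sets $Ev=0$, leaves $E$ unchanged on $v^\perp$, and has $\mu_k=1$.
- *Transferring to $v'$ with multiplier $\omega$*, for orthonormal $v,v'$, takes $w_k$ parallel to $v-\omega v'$. It adds $\omega Ev$ to $Ev'$, sets $Ev=0$, and changes nothing on $\{v,v'\}^\perp$. It has $\mu_k=\sqrt{1+\omega^2}$.

In both cases the next step visits the old vector $Ev$. On each invariant subspace where these moves are used, $E/\epsilon$ will be independent of $\epsilon$, and $\beta_k$ is a ratio of consecutive determinants of $I-E$. Excluding finitely many values of $\epsilon$ therefore ensures $\beta_k\ne0$.

*Building the large entry.* Put $u_0=0$ and $u_i=f_{qi}+mu_{i-1}$. In steps $0,\dots,T$ we erase, except at the steps $qi-1$. There we transfer, with multiplier $m$, to $f_{q(i+1)-1}$, or to $e_{n-1}^{(1)}$ when $qi=T$.

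By induction, step $k$ visits $f_k$, except that step $qi$ visits $u_i$ for $i\ge1$. Indeed, $Ef_{qi-1}=\epsilon u_i$ at step $qi-1$. At step $qi$ we still have $Eu_{i-1}=0$, so $Eu_i=E_0f_{qi}$.

Put
$$u=u_{T/q}/\|u_{T/q}\|,\qquad Q=m\|u_{T/q}\|=2^{(\lambda_1+o(1))T},$$
and $W_i=\operatorname{span}\{u,e_1^{(i)},\dots,e_{n-1}^{(i)}\}$. We drop the superscript and write $e_0=u$, $e_n=Qu$. We say that *stage $i$ starts with amplitude $\zeta$* if
$$Eu=0,\qquad Ee_j=\epsilon e_{j+1}\quad(0<j<n),\qquad x=\zeta H^{-1}e_1\in W_i.\tag{5.2}$$
Here $\zeta$ is the $e_1$-coordinate of $x$. The first $T+1$ steps leave that coordinate unchanged. So stage 1 starts with $\zeta_1=\epsilon^{T+1}/T$.

*One stage.* There are passes $h=0,\dots,p-1$. Pass $h$ visits $e_j$ for the multiples $j$ of $2^h$ with $0<j<n$, in increasing order, and then visits $u$. At odd multiples we transfer to $e_{j-2^h}$ with multiplier $1$. At even multiples, and at $u$, we erase. Each transfer creates the relation
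$$Ee_{j-2^h}=\epsilon e_{j+2^h},$$
so the next pass has the stated form.

We make one exception. The last transfer of pass $p-1$ goes to $e^{(i+1)}_{n-1}$, or is replaced by erasing if $i=S$. Put $d=e_{n/3}$ and $d'=e_{2n/3}$. After the passes, the only nonzero column of $E$ on $W_i$ is $Ed=\epsilon d'$, and the next step visits $d$. If $i<S$, then $E$ has the form (5.2) on $W_{i+1}$.

Throughout the stage, $x\in W_i$, and $x-Ex$ is parallel to the basis vector being visited. Each row of $E|_{W_i}$ has at most one nonzero entry. So the coordinate of $x$ at the next vector visited is $\epsilon$ times the present one, or $\epsilon Q$ times on arrival at $u$. A step changes only the coordinate being visited. After $k$ steps and $h$ arrivals at $u$, that coordinate is therefore $\zeta_i\epsilon^kQ^h$.

There are at most $2n$ steps, and $\epsilon^{2n}=e^{-O(T)}$. Hence the final visit to $d$ lands at
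$$z_i=\tau_id',\qquad\tau_i=\zeta_iQ^pe^{-O(T)}=\zeta_iT^{(\lambda_1+o(1))T}.\tag{5.3}$$
For $i=1$ this happens at iteration $(1+o(1))T$, with $\tau_1=T^{-(\alpha_1-\lambda_1+o(1))T}$. This is the estimate required in case ii).

*Passing to the next stage.* In cases i) and iii), prescribe $F(z_i)=z_i+g_i$. If $\tau_i>1$, take $g_i=-z_i$, which ends the run. Otherwise take
$$\zeta_{i+1}=\frac{\tau_i^2}{8Q^2},\qquad g_i=-\zeta_{i+1}H^{-2}e_1^{(i+1)}\in W_{i+1}.$$
On $W_{i+1}$ we have $\|H^{-1}\|\le2Q$. Thus $\|g_i\|+\|Hg_i\|\le\tau_i^2\le\tau_i$.

For the step arriving at $z_i$, take $w$ parallel to $d$. The next iterate is
$$z_i-H(z_i+g_i)=-Hg_i.$$
For the step leaving $z_i$, take $w$ parallel to $d'$. Both updates satisfy (2.3), have $\mu_k\le\sqrt2$, and leave $H$ unchanged on $W_{i+1}$. So stage $i+1$ starts with amplitude $\zeta_{i+1}$.

By (5.3), $\tau_{i+1}=\tau_i^2T^{(\lambda_1+o(1))T}$. Therefore
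$$\tau_i=T^{-\left(\lambda_1+2^{i-1}(\alpha_1-2\lambda_1)+o(1)\right)T}.$$
By (5.1), some $\tau_i$ with $i\le S$ exceeds $1$ when $T$ is large.

For $k\le T+1$, the product $\mu_0\cdots\mu_{k-1}$ is at most $M_1^k$. The remaining $o(T)$ factors are at most $\sqrt2$. Thus the product is always at most $M^k$. In case iii), each factor is at most $M$.

*Construction of $F$.* We check that no other iterate lies in the open ball of radius $\tau_i/2$ about $z_i$. The $d'$-coordinate is constant between visits to $d'$. At the visit in pass $p-j$, where $1\le j\le p$, it is at most
$$\tau_i\big/\big(Q^j\epsilon^{6\cdot2^j}\big).$$
The logarithm of the denominator is concave in $j$, and tends to infinity at both $j=1$ and $j=p$. So these coordinates are at most $\tau_i/2$. For $i=1$ this also covers the iterates before the stage.

After the visit to $d'$ in pass $p-1$, and before $z_i$ is reached, the $d$-coordinate equals $\tau_i/\epsilon$. All remaining iterates are orthogonal to $z_i$. This completes the check.

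Now take the orthogonal sum of these constructions over a sequence $T_\nu$ with $T_1$ large and $T_{\nu+1}\ge2T_\nu$. The first $\nu$ blocks have total dimension at most $4T_\nu$, and $T_\nu^{-\alpha_1}\le\delta(4T_\nu)^{-\alpha}$. Hence $\sigma_j(E_0)\le\delta j^{-\alpha}$. Also $\|E_0\|\le1/2$, so $H_0$ is invertible. This finishes case ii).

For the other cases, let $\phi$ be smooth, with $\phi(0)=1$ and $\phi=0$ on $[1/4,\infty)$. Define
$$F(x)=x+\sum\phi\big(\|x-z_i\|^2/\tau_i^2\big)\,g_i,$$
summing over the stages performed in all runs. The centers are mutually orthogonal, so the supports are disjoint and avoid $0$. Since $\|g_i\|\le\tau_i^2$, the second derivatives of the terms have a common bound. At any two points, at most two terms are involved. Hence $F$ is differentiable, $F'$ is Lipschitz, $F(0)=0$ and $J(0)=I$. It takes the prescribed values at all iterates. □

## 6. CONCLUSIONS

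Restarts and bounded deterioration are both unnecessary for rank-one secant methods that satisfy (2.6), provided the singular values of the initial error decay fast enough. The critical exponent is $\log_2M$ for stable convergence on linear equations, and $2\log_2M$ for local convergence on nonlinear ones. The base $2$ comes from the halving in Lemma 3.2. The factor $2$ comes from the quadratic remainder of $F$.

The examples prove sharpness for the class (2.6). They do not show that the same exponent is necessary for the particular pivot rule of CUM. Under the stronger condition $\mu_k\le M$, with $M>\sqrt2$, the nonlinear threshold lies between $\frac12\log_2(M^2-1)$ and $2\log_2M$. Its exact value is not determined here. Neither are the behavior at the critical exponent and the effect of the damped updates of [4].
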